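# On the Parse Trees That Lexical Semantics Cannot Tell Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the semantic types of words can discard every parse of a sentence that fails to type-check (Oates et al. 2004). This paper asks which sets of parses can survive. We show that any two can: for every pair of binary trees over the same $n$ distinct words, some lexicon with one simple type per word makes both trees semantically valid. Types of height $\lfloor n/2\rfloor$ always suffice, and this is optimal for every $n$. If the string is to be a modifier rather than a sentence, the height required drops to $\log_2 n+O(1)$. In contrast, almost no set of three trees survives under any lexicon. The largest possible number of survivors grows at an exponential rate between $\sqrt8$ and $\sqrt{10}$ per word, whereas the number of all trees grows at rate $4$.

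## Introduction

Grammars are easier to learn from trees than from strings. Context-free languages are not identifiable from positive strings (Gold 1967), but reversible context-free grammars are identifiable from unlabeled derivation trees (Sakakibara 1992). Oates, Armstrong, Harris and Nejman (2004) proposed recovering the trees from word meanings. Each word has a semantic type, adjacent phrases combine when either one can be applied to the other, and the learner keeps the bracketings that yield a truth value. They gave a condition under which only one bracketing is kept, and showed that keeping several can cause overgeneralization.

This leaves open what the test can be trusted to do when the lexicon is unrestricted. The correct parse always passes. Is there a rival parse so different from it that no lexicon could pass both? One might expect so. Two trees over $n$ words impose $2n-2$ applications on only $n$ lexical types, and no type may be a proper part of itself. More generally, which sets of trees can be valid together, and how large can they be?

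We prove four main results. (1) Any two trees over distinct words are valid under a common lexicon, and they can be given any two truth conditions. This depends on the fact that semantic types ignore word order, and it fails for directional categories at four words. (2) The height of the types needed in the worst case is exactly $\lfloor n/2\rfloor$ for sentences, but only logarithmic for modifiers. (3) Almost no three trees are valid under a common lexicon. (4) No string of $n$ words has more than $10^{(n-1)/2}$ valid trees, so type checking always removes all but an exponentially small fraction of the candidates.

## Background

This section fixes terminology for trees and types. The model of semantic composition is that of Oates et al. (2004).

### Unlabeled Derivation Trees

An *unlabeled derivation tree* (UDT) for a string is a binary bracketing of it. A string of $n$ words has $C(n-1)$ UDTs, where $C(m)=\frac1{m+1}\binom{2m}{m}$ is the $m$th Catalan number. The *depth* of a node is its distance from the root. A *cherry* is a subtree with exactly two leaves. Every tree with at least two leaves contains a cherry, and distinct cherries of a tree are disjoint.

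A *tree over* a set $W$ of words is a binary tree in which each word of $W$ labels exactly one leaf. The UDTs of a string of distinct words are all trees over the same set. Our existence results assume distinct words, because a tree such as $(a\,a)$ can never be valid. They hold for all strings if occurrences of a word are typed separately.

### Semantic Types

The basic types are $e$ and $t$, and $\langle\alpha,\beta\rangle$ is the type of functions from $\alpha$ to $\beta$. A basic type has *height* $0$. The height of $\langle\alpha,\beta\rangle$ is one more than the larger of the heights of $\alpha$ and $\beta$. A *lexicon* $\lambda$ assigns one type to each word, and its height is the largest height it uses.

If the children of a node have types $\langle\alpha,\beta\rangle$ and $\alpha$, in either order, then the node has type $\beta$. The first of these children is the *functor* and the second is the *argument*. The functor is higher than both the argument and the result. Hence a node has at most one type, and its height is at most that of the lexicon. A tree is *well typed* if its root has a type, and *semantically valid* if that type is $t$. We write $T_\alpha(s)$ for the set of UDTs of $s$ that have type $\alpha$.

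Table 1: A lexicon of height 2.

| Lexeme | Semantic type |
|---|---|
| yes | $t$ |
| or | $\langle t,\langle t,t\rangle\rangle$ |
| no | $t$ |
| perhaps | $\langle t,t\rangle$ |

Under the lexicon in Table 1, four of the five UDTs of *yes or no perhaps* are valid. The exception is (*yes* ((*or no*) *perhaps*)), in which two phrases of type $\langle t,t\rangle$ are siblings.

Descending from the root of a well typed tree through functors leads to a word, called the *head*. The tree is obtained by applying its head to a sequence of arguments. Note also that substituting any type for a basic type throughout a lexicon keeps well typed trees well typed.

## Making Two Parse Trees Valid

In this section we build a common lexicon for two arbitrary trees. The construction shrinks both trees together, types the smaller pair, and then undoes the shrinking. It does not require the trees to list their words in the same order.

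### Removing a Word

Let $U$ and $V$ be trees over the same set. Let $(a\,b)$ be a cherry of $U$, with its leaves in either order, and let $X$ be the subtree that is the sibling of $a$ in $V$. Call $a$ *removable* if $X$ is the leaf $b$ or $X$ does not contain $b$.

If $a$ is at least as deep as $b$ in $V$, then $a$ is removable, since every node strictly below the root of $X$ is deeper than $a$. Every cherry therefore has a removable word.

To *remove* $a$, take a new word $p$ and form two trees as follows.

1. $U'$ is $U$ with the cherry $(a\,b)$ replaced by $p$.
2. $V'$ is $V$ with the subtree $(a\,X)$ replaced by $p$ and, if $X\ne b$, with the leaf $b$ replaced by $X$.

Both are trees over the original set with $a$ and $b$ deleted and $p$ added. A word can be removed from a cherry of $V$ in the same way.

**Lemma 1** *Suppose $U'$ and $V'$ are valid under $\lambda'$. Let $\beta=\lambda'(p)$. Let $\alpha$ be $t$ if $X=b$, and the type of $X$ under $\lambda'$ otherwise. Define*

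$$\lambda(a)=\langle\alpha,\beta\rangle,\qquad \lambda(b)=\alpha,$$

*and let $\lambda$ agree with $\lambda'$ on the remaining words. Then $U$ and $V$ are valid under $\lambda$. Moreover, every node of $U$ or $V$ other than the leaf $a$ has type $t$ or the type of some node of $U'$ or $V'$.*

**Proof:** The cherry $(a\,b)$ has type $\beta$, so $U$ arises from $U'$ by replacing a leaf with a subtree of the same type.

The subtree $X$ has type $\alpha$ under $\lambda$, because either it is $b$ or it contains neither $a$ nor $b$. Thus $(a\,X)$ has type $\beta$. The tree $V$ arises from $V'$ by replacing $p$ with $(a\,X)$ and, if $X\neq b$, replacing the old copy of $X$ with $b$. Each replacement preserves the type at its position. Both claims follow. □

For example, let $U=(((w_1w_2)w_3)w_4)$ and $V=(w_1(w_2(w_3w_4)))$. Removing $w_2$ from the cherry of $U$ gives $((p\,w_3)w_4)$ and $((w_3w_4)p)$. Removing $w_3$ from the cherry $(w_3w_4)$ then turns both trees into $(q\,p)$. Give $p$ type $t$ and $q$ type $\langle t,t\rangle$. Two applications of the lemma assign to $w_1,\dots,w_4$ the types

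$$\langle t,t\rangle,\qquad \langle\langle t,t\rangle,t\rangle,\qquad \langle t,\langle t,t\rangle\rangle,\qquad t,$$

under which both $U$ and $V$ are valid.

### Typing Any Two Trees

Repeating Lemma 1 already shows that a common lexicon exists. To obtain the best possible height, we remove words two at a time and make sure that neither of the two new types is built from the other.

**Theorem 1** *For any two trees $U$ and $V$ over the same set of $n$ words, there is a lexicon of height at most $\lfloor n/2\rfloor$ under which both are semantically valid. Its types are built from $t$ alone.*

**Proof:** We use induction on $n$. If $n=1$, the word receives type $t$. Let $n\ge2$.

Suppose that we can remove a word $a$, with $p$ and $X$ as above, and then remove from $(U',V')$ a word $a'$ such that

$$a'\ne p\quad\text{and}\quad X\text{ is not the leaf }a'. \tag{1}$$

The resulting pair has $n-2$ words, so it is valid under a lexicon of height at most $h=\lfloor n/2\rfloor-1$. By Lemma 1, $U'$ and $V'$ are valid under a lexicon in which $a'$ has height at most $h+1$ and every other node has height at most $h$. By (1), the types $\alpha$ and $\beta$ used to restore $a$ have height at most $h$. A second application of Lemma 1 therefore gives a lexicon for $U$ and $V$ of height at most $h+1$, as required.

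There are three cases. In the first two we find such a pair of removals.

*Case 1: some cherry $(a\,b)$ of $U$ is disjoint from some cherry $(c\,d)$ of $V$.* Name the words so that $a$ is removable, and remove it. Then $(c\,d)$ is still a cherry of $V'$. Neither $c$ nor $d$ is the sibling of $a$ in $V$, so a removable word of $(c\,d)$ satisfies (1).

*Case 2: every cherry of $U$ meets every cherry of $V$, and one of the trees, say $V$, has two cherries.* Let $(a\,b)$ be a cherry of $U$. The two cherries of $V$ are disjoint and both meet $\{a,b\}$. They are therefore $(a\,c)$ and $(b\,d)$, with $a,b,c,d$ distinct. By symmetry, assume that $d$ is at least as deep as $c$ in $U$. The word $a$ is removable, with $X=c$. After its removal $(c\,d)$ is a cherry of $V'$, and the depths of $c$ and $d$ in $U'$ are as they were in $U$. So $d$ is removable, and it satisfies (1).

*Case 3: each tree has exactly one cherry, and the two cherries share a word $a$.* Every interior node has a cherry at or below it. In both trees, then, all interior nodes lie on the path from the root to $a$, and all other words attach directly to that path. Give $a$ type $t$ and every other word type $\langle t,t\rangle$. Both trees are valid, and the height is $1\le\lfloor n/2\rfloor$. □

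Thus, for a sentence without repeated words, the shape of the correct parse does not by itself guarantee that any rival fails type checking. The construction is also efficient, since each removal creates just one new type from types already available.

### From Types to Meanings

Oates et al. suggest choosing among valid parses by comparing their meanings with the state of the world. The next result shows that the two trees place no constraint on those meanings. Let $t$ denote $\{0,1\}$, and let $\langle\alpha,\beta\rangle$ denote the set of all functions between the corresponding sets.

**Corollary 1** *Let $U\neq V$ be UDTs for a string of distinct words, typed as in Theorem 1. For any $x,y\in\{0,1\}$, the words can be given denotations of their types so that $U$ denotes $x$ and $V$ denotes $y$.*

**Proof:** For $i\in\{0,1\}$, let $i_t=i$ and let $i_{\langle\alpha,\beta\rangle}$ be the constant function with value $i_\beta$. Let $P$ and $Q$ be any trees of the same type $\alpha$, neither with a repeated word, that differ even when the order of children is ignored. We show by induction on the size of $P$ that they can be made to denote $x_\alpha$ and $y_\alpha$. This covers $U$ and $V$, which have different sets of constituents.

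If $P$ and $Q$ have different heads, give these heads the constant denotations $x$ and $y$ of the appropriate types.

If they have the same head, it takes the same number of arguments in both trees, because the results have the same type. For some $j$, the two $j$th arguments differ. They have a common type $\delta$ and do not contain the head. By induction they can be made to denote $0_\delta$ and $1_\delta$. Let the head return $x_\alpha$ when its $j$th argument is $0_\delta$, and $y_\alpha$ otherwise. □

Applying the corollary separately in each state of the world gives the two parses any two truth conditions, equal or not.

### Fixing the Direction of Application

In classical categorial grammar (Bar-Hillel 1953), a functor $\beta/\alpha$ takes its argument on the right and a functor $\alpha\backslash\beta$ takes it on the left. Theorem 1 has no counterpart there.

**Proposition 1** *No assignment of one directional category per word gives category $t$ to both $(((ab)c)d)$ and $(a(b(cd)))$.*

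**Proof:** A word whose category has maximum height is a functor in both trees. It is not $b$ or $c$, since each of these is a left child in one tree and a right child in the other. By mirror symmetry, assume it is $a$. Its result in the second tree is $t$, so $(ab)$ has category $t$ in the first. Hence $c$ has category $t\backslash\gamma$, where $\gamma$ is the category of $((ab)c)$.

Now $c$ cannot be the functor in $(cd)$, so $d$ takes an argument of category $t\backslash\gamma$. In particular $d$ is higher than $\gamma$, so it is the functor at the root of the first tree. It thus takes an argument of category $\gamma$, and $\gamma=t\backslash\gamma$ is impossible. □

## The Height of the Types

Natural lexicons have small height, so it matters whether the types in Theorem 1 are higher than they need to be. The answer depends on the type required of the whole string.

### Sentences Need Linear Height

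The lower bound uses the count invariant of van Benthem (1991). For types built from $t$, define $\#t=1$ and $\#\langle\alpha,\beta\rangle=\#\beta-\#\alpha$. The count of a result is the sum of the counts of the functor and the argument. The count of a well typed tree is therefore the sum of the counts of its words.

**Theorem 2** *For every $n\geq 2$, a string of $n$ distinct words has two UDTs such that each is valid under some lexicon of height $1$, but every lexicon making both valid has height at least $\lfloor n/2\rfloor$.*

**Proof:** Let $l=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$, and write the string as $x_l\cdots x_1\,y_1\cdots y_m$. Define

$$P_1=x_1,\quad P_i=(x_i\,P_{i-1}),\qquad\qquad Q_1=y_1,\quad Q_j=(Q_{j-1}\,y_j),$$

$$U_0=P_l,\quad U_j=(U_{j-1}\,y_j),\qquad\qquad V_0=Q_m,\quad V_i=(x_i\,V_{i-1}).$$

The two UDTs are $U=U_m$ and $V=V_l$. The first grows from the middle of the string to its left end and then to its right end. The second grows in the opposite order. Each has a single cherry, so each is valid under a lexicon of height $1$, as in Case 3 above.

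Suppose both are valid. Replacing $e$ by $t$ preserves validity and heights, so assume that $t$ is the only basic type used. Since $\#P_l+\#Q_m=1$, one of these two counts is nonzero.

Suppose $\#P_l\ne0$. For $1\le j\le m$, compare the subtree $U_j$ of $U$ with the subtree $Q_j$ of $V$. Their counts differ by $\#P_l$, so their types differ. Let $h_j$ be the larger of their heights. Only one type has height $0$, so $h_m\ge1$.

For $2\le j\le m$, the word $y_j$ is a child of both $U_j$ and $Q_j$. It cannot be the functor in both, for then their types would be equal. Two possibilities remain.

1. It is the argument in both. Then $U_{j-1}$ is higher than $U_j$, and $Q_{j-1}$ is higher than $Q_j$.
2. It is the argument in exactly one. Its sibling there, which is $U_{j-1}$ or $Q_{j-1}$, is higher than the result there and higher than $y_j$. In turn, $y_j$ is higher than the result in the other tree.

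In either case $h_{j-1}>h_j$. Hence $h_1\ge m$.

If instead $\#Q_m\neq0$, the same argument applied to $V_i$ and $P_i$ gives a node of height at least $l$. Either way the lexicon has height at least $\lfloor n/2\rfloor$. □

Theorems 1 and 2 give an exact threshold. Lexicons of height at most $h$ can realize every pair of parses of $n$ distinct words if and only if $n\le 2h+1$.

### Modifiers Need Only Logarithmic Height

The preceding proof relies on $\#t\neq0$. The modifier type $\langle t,t\rangle$ has count $0$, and for it we can dispose of about half the nodes in a single step. The intermediate objects will not be trees, so we need a more general notion.

A *diagram of size $k$* has $k$ *upper* nodes and $k$ *lower* nodes. Every node has three *ports*: two inputs and one output. Upper outputs and lower inputs are *positive*. Upper inputs and lower outputs are *negative*. The ports are partitioned into pairs, called *wires*, each joining a positive port to a negative one. A wire may join two ports of the same node.

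A *labeling* assigns a type to every wire so that, at each node, the inputs carry some $\langle\alpha,\beta\rangle$ and $\alpha$, in either order, and the output carries $\beta$.

**Lemma 2** *In a diagram of size $k$, with $1\le k\le2^j$, let any one wire be marked. There is a labeling of height at most $j+2$ in which the marked wire has type $\langle t,t\rangle$.*

**Proof:** Call a wire *free* if it joins an upper input to a lower input. There are $2k$ upper inputs and only $k$ upper outputs, so at least $k$ wires are free.

Let $F$ be a set of unmarked free wires, no two of which touch the same node. We *cancel* $F$ as follows. For each wire in $F$, add a *link* between the two remaining inputs of its end nodes, and another link between their outputs. Each link joins ports of opposite sign. Delete the wires in $F$ and their ports.

Every remaining port lies on one wire. It also lies on one link exactly when its node was touched by $F$. The wires and links thus form disjoint alternating cycles and paths. Each path starts and ends with a wire, at ports of untouched nodes. It has odd length, so those ports have opposite signs. Replacing each path by a single wire gives a diagram of size $k-|F|$ on the untouched nodes. If the marked wire was on a path, mark the wire that replaces it. Otherwise mark any wire, if one remains.

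Suppose the smaller diagram is empty or has a labeling with type $\langle t,t\rangle$ on its marked wire. Copy its labels along the paths, and label all cycles $\langle t,t\rangle$. The two end nodes of a wire in $F$ now have the same type $\alpha$ on their other inputs and the same type $\beta$ on their outputs. Label that wire $\langle\alpha,\beta\rangle$. This labels the original diagram and gives its marked wire type $\langle t,t\rangle$. If the paths and cycles have height at most $h$, the whole labeling has height at most $h+1$.

We now use induction on $k$. Let $k=1$. If some free wire is unmarked, canceling it gives a labeling of height $2$. Otherwise the marked wire is the only free wire, and each node has its other input wired to its own output. Label those two wires $t$ and the marked wire $\langle t,t\rangle$.

Let $k\ge2$, so that $j\ge1$. At least $k-1$ free wires are unmarked. They form a bipartite multigraph of maximum degree two, whose components are paths and even cycles. They can therefore be split into two matchings. Cancel the larger one, which has at least $\lfloor k/2\rfloor$ wires. The remaining diagram has size at most $\lceil k/2\rceil\le2^{j-1}$. It is empty or, by induction, has a suitable labeling of height at most $j+1$. The result follows. □

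**Theorem 3** *Any two trees over the same set of $n$ words both have type $\langle t,t\rangle$ under some lexicon of height at most $\lceil\log_2n\rceil+2$. Height $\lfloor\log_2n\rfloor+1$ can be necessary even for one tree.*

**Proof:** The case $n=1$ is trivial. Otherwise, take the interior nodes of the first tree as upper nodes and those of the second as lower nodes. Wire the output of each non-root node to the appropriate input of its parent. For each word, wire together the two inputs that it occupies. Finally, wire together the outputs of the two roots, and mark that wire. This is a diagram of size $n-1$. The labels that Lemma 2 puts on the word wires form the required lexicon.

For the lower bound, take a tree whose leaves all have depth at least $\lfloor\log_2n\rfloor$. Its head takes at least that many arguments and returns a type of height $1$. □

For modifiers, then, the worst pair of trees costs at most two levels more than the worst single tree.

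## Larger Sets of Valid Parses

Everything changes with a third tree. The results of this section rest on a two-coloring of types. Give the basic types color $0$, and give $\langle\alpha,\beta\rangle$ the color opposite to that of $\alpha$. A well typed node takes the color of its type. Then *siblings always have opposite colors*.

### Three Trees

**Theorem 4** *No lexicon makes all three of $((ab)(cd))$, $((a(bc))d)$ and $(a((bc)d))$ well typed. If three UDTs of an $n$-word string are drawn uniformly and independently, the probability that some lexicon makes all three well typed tends to $0$ as $n\to\infty$.*

**Proof:** In the cyclic sequence $a,\ b,\ c,\ d,\ (bc)$, each item is a sibling of the next in one of the three trees. Two colors cannot alternate around a cycle of length five.

For the second claim, choose $r=\lfloor n/4\rfloor$ disjoint blocks of four consecutive words. Let $Z$ be the number of blocks on which the three random trees contain, respectively, the three subtrees above. Contracting a block to a leaf shows that a given block has this property with probability $q_1=(C(n-4)/C(n-1))^3$. Two given blocks both have it with probability $q_2=(C(n-7)/C(n-1))^3$. Since $q_1\to4^{-9}$ and $q_2\to4^{-18}$, Chebyshev's inequality gives

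$$\Pr[Z=0]\le\frac1{rq_1}+\frac{q_2}{q_1^2}-1\longrightarrow0 .$$

When $Z>0$, the first claim excludes every lexicon. □

### Counting Semantically Valid Parses

Let $M(n)$ be the maximum of $|T_t(s)|$ over all lexicons and all strings $s$ of $n$ words. Repeated words are allowed. The trivial bound is $C(n-1)$, which is $4^n$ up to a polynomial factor.

**Theorem 5** *For all $n\ge1$ and $m\ge 0$,*

$$M(n)\le10^{(n-1)/2}\qquad\text{and}\qquad M(2m+1)\ge2^mC(m).$$

*The limit of $M(n)^{1/n}$ exists and lies between $\sqrt8$ and $\sqrt{10}$.*

**Proof:** For the lower bound, alternate $m+1$ words of type $t$ with $m$ words of type $\langle t,\langle t,t\rangle\rangle$. The connectives can be nested in $C(m)$ ways, and each can take either its left or its right argument first. All of the resulting UDTs are distinct and valid.

For the upper bound, fix a lexicon and a string $s$ of $n$ words. An interior node of a well typed tree differs in color from exactly one of its children. Call it *left-changing* or *right-changing* accordingly. Give left-changing nodes weight $10/27$ and right-changing nodes weight $27/100$. The weight of a tree is the product of the weights of its interior nodes. We first show that the well typed UDTs of $s$ have total weight at most $9/4$.

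Consider shift-reduce parsing. A *configuration* is a sequence $Y_1,\dots,Y_k$ of well typed trees, with $k\ge1$, that covers a prefix of $s$. Let $Y_0$ be a dummy of color $0$. Let $Y_{k+1}$ be the next unread word, or a dummy of color $0$ if there is none. For $0\le i\le k$, let $g_i$ be $1$ if $Y_i$ and $Y_{i+1}$ have different colors, and $0$ otherwise.

At most two moves are available. A *shift* reads the next word. It has weight $1$ and appends one bit to $g_0\cdots g_k$. A *reduction* joins $Y_{k-1}$ and $Y_k$, and has the weight of the new node. It is possible only if $k\ge2$ and $g_{k-1}=1$, and it deletes that bit. It also flips $g_{k-2}$ if the new node is left-changing, and flips $g_k$ if the new node is right-changing.

Define the potential of a configuration to be

$$\Phi=R\cdot v(g_{k-1},g_k),\qquad R=\prod_{i=0}^{k-2}u(g_i),$$

where

$$u(1)=\tfrac49,\quad u(0)=\tfrac23,\qquad v(1,1)=1,\quad v(1,0)=\tfrac{10}{11},\quad v(0,1)=\tfrac23,\quad v(0,0)=\tfrac49 .$$

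The *contribution* of a move is its weight times the potential after the move. We claim that the contributions of the available moves sum to at most $\Phi$.

Since $v(g,0)\le v(g,1)$, a shift contributes at most $R\,u(g_{k-1})\,v(g_k,1)$. If $g_{k-1}=0$, this bound equals $\Phi$ and no reduction is possible, so the claim holds.

If $g_{k-1}=1$, the bound is $\frac49R$ when $g_k=1$ and $\frac8{27}R$ when $g_k=0$. This leaves an allowance for the reduction of $\frac59R$ and $\frac{182}{297}R$, respectively. A left-changing reduction and a right-changing reduction contribute, respectively,

$$\frac{10}{27}\cdot\frac{v(1-g_{k-2},\,g_k)}{u(g_{k-2})}\,R\qquad\text{and}\qquad\frac{27}{100}\cdot\frac{v(g_{k-2},\,1-g_k)}{u(g_{k-2})}\,R .$$

At most one of the two is available. Table 2 shows that neither exceeds the allowance, which proves the claim.

Table 2: Contributions of a reduction, divided by $R$.

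| $g_{k-2}$ | $g_k$ | Left-changing | Right-changing | Allowance |
|---|---|---|---|---|
| 1 | 1 | 5/9 | 243/440 | 5/9 |
| 0 | 1 | 5/9 | 9/50 | 5/9 |
| 1 | 0 | 10/27 | 243/400 | 182/297 |
| 0 | 0 | 50/99 | 27/100 | 182/297 |

The initial configuration consists of the first word and has potential at most $1$. Each well typed UDT of $s$ is reached by exactly one sequence of moves, whose weights multiply to the weight of the tree. The configuration reached has no further moves and has potential at least $4/9$. Applying the claim repeatedly shows that the total weight of these UDTs is at most $9/4$.

The two node weights have product $1/10$, and the left-changing weight is the larger. A UDT in which at least half of the $n-1$ interior nodes are left-changing therefore has weight at least $10^{-(n-1)/2}$. There are at most $\frac94\,10^{(n-1)/2}$ such UDTs. Reversing the string and reflecting its trees preserves types and exchanges the two kinds of node, so the same bound holds for the other well typed UDTs. Hence

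$$M(n)\le\tfrac92\,10^{(n-1)/2}. \tag{2}$$

It remains to remove the constant. Take optimal strings $s$ and $s'$ of lengths $n$ and $n'$ over disjoint vocabularies, and let $\alpha$ be the type of the first word of $s$. Substitute $\alpha$ for $t$ in the lexicon of $s'$, and put $s'$ in place of that word. Grafting a valid tree for $s'$ into a valid tree for $s$ gives a valid tree for the new string, and different pairs give different trees. So $M(n+n'-1)\ge M(n)M(n')$. By (2), for every $r\ge1$,

$$M(n)^r\le M(r(n-1)+1)\le\tfrac92\,10^{r(n-1)/2}.$$

Taking $r$th roots and letting $r\to\infty$ gives $M(n)\le10^{(n-1)/2}$.

The sequence $M(n+1)$ is supermultiplicative, so the limit exists by Fekete's lemma. It is at least $\sqrt8$ because $C(m)^{1/m}\to4$. □

Specifying an arbitrary UDT takes about $2$ bits per word. Theorem 5 says that once the lexical types are known, about $1.66$ bits per word are always enough, and about $1.5$ are sometimes needed. The upper bound also holds for a fixed sequence of classical categories, since the same coloring applies to them.

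## Conclusion

We asked which parses can survive semantic type checking together. Theorem 1 shows that every pair can, and Theorem 2 shows that its height bound is exact. Theorem 3 shows that the linear cost disappears when the string is a modifier. Theorems 4 and 5 show that almost no triple can survive, and that the survivors are always an exponentially small fraction of all trees.

The closest earlier result known to us concerns a different composition rule. Suppose there are three labels, and any two distinct labels combine to give the third. Kauffman (1990) showed that the existence of a common labeling for every two bracketings is equivalent to the four color theorem. Cooper, Rowland and Zeilberger (2012) recast this in terms of grammars and called the property *total ambiguity*. Theorem 1 says that function application on simple types is totally ambiguous too. The three-label rule is circular, which simple types cannot be, so the coloring theorem does not supply the types. The tree surgery behind Lemma 1 extends the two special reductions in Propositions 10 and 11 of Cooper et al.

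Hindley (1989) showed that a single linear $\lambda$-term is always typable, and N. Zeilberger (2018) studies typings as flows on trivalent graphs. Our diagrams are graphs of that kind, except that the functor at each node is not given in advance. Canceling one free wire is the rewiring familiar from interaction combinators (Lafont 1997). Canceling many at once follows the idea of parallel tree contraction (Miller & Reif 1985).

Catalan growth in natural language ambiguity was described by Church and Patil (1982). It is attained in categorial systems with rules beyond application, such as composition (Buszkowski 1988; Eisner 1996). For application alone, Vishnikin and Okhotin (2025) show that one directional category per word suffices to encode every context-free language. We know of no earlier bound for arbitrary types with a growth rate below the Catalan rate used by Oates et al. Zadrozny (1992) argued that unconstrained compositionality is vacuous. Corollary 1 and Theorem 4 show that, with one simple type per word and application only, it excludes no two-way ambiguity of a string of distinct words, but it does exclude three-way ambiguities.

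Two problems remain open. We have not determined the exact growth rate of $M(n)$. We also do not know the complexity of deciding whether three given trees have a common lexicon.
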